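\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Dimension-Free Price Mechanisms for the\\ Network Utility Maximization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rate control in a large network has to be decentralized, and its convergence time should not grow with the network. We determine for which concave utility functions these two requirements are compatible. To each class of utilities we assign a one-dimensional quantity, its ladder height. For routes of bounded length, a dimension-free protocol exists if and only if this height is bounded. Except for nearly linear utilities, the height also gives the optimal number of rounds, including the leading constant. When $xu'(x)$ is monotone near zero, the criterion is $\lim_{x\to0}xu'(x)>0$, so the logarithm is the borderline case. For $\alpha$-fair utilities with $0<\alpha<1$ and $n$ users, $(1+o(1))\log\log n/\log\frac1{1-\alpha}$ rounds are necessary and sufficient. For $\alpha\ge1$ and routes of at most $L$ links, $T$ rounds of a parameter-free price update give a feasible allocation within a factor $L^{1/(\alpha T)}$ of the optimum, and no protocol has a better exponent.
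\end{abstract}

\section{Introduction}

A modern communication network has to share its bandwidth among millions of users without a coordinator. Each link sets a price from the reactions of its own users, and each user chooses a rate from the prices on its own route. The question of this article is when the number of such exchanges can be independent of the size of the network.

The network utility maximization (NUM) problem goes back to \citet{kelly}. The dual gradient method for it is due to \citet{low}, and the $\alpha$-fair utilities were introduced in this setting by \citet{mo}. \citet{ivanova} set the goal of decentralized, dimension-free algorithms and proposed a switching mirror descent. Its estimate has no explicit dependence on the number of links. However, it depends on the Euclidean distance to the solution, and each step needs a test over all links. For logarithmic utilities, the singularity at zero is removed by shifting the feasible set.

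The rate of the fast dual method of \citet{beck} depends on the numerical data. For $\alpha$-fair utilities, \citet{marasevic}, \citet{fazel} and, for $\alpha=1$, \citet{criado} obtained numbers of rounds that are polylogarithmic in the size of the network. The recent solver of \citet{kornowski} for linear utilities also has a polylogarithmic iteration count. In the linear case some growth is unavoidable: \citet{kmw} proved that $\Omega(\log\Delta/\log\log\Delta)$ rounds are needed when a link can carry $\Delta$ users. For $\alpha>0$ we know of no earlier lower bound that grows with the network, and of no bound that is independent of both its size and its data.

We give a necessary and sufficient condition for the existence of a dimension-free protocol, for an arbitrary class of differentiable increasing concave utilities (Theorem~\ref{th_main}). Outside the nearly linear case, we also find the optimal number of rounds asymptotically. The singularity of the logarithm turns out to be the reason that a dimension-free protocol exists: no utility that is finite at zero admits one. For example, the utility $\sqrt x$ needs $(1+o(1))\log_2\log n$ rounds, and the upper bound here is exponentially smaller than the earlier ones. For $\alpha\ge1$ we further find the optimal exponent of the route length (Theorems~\ref{th_fair} and~\ref{th_long}).

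Several tools come from earlier work. Algorithm~\ref{alg1} builds on the willingness-to-pay mechanism of \citet{kelly}, and Algorithm~\ref{alg2} is the dual gradient method with locally chosen steps. For $\alpha=1$, the price update of Algorithm~\ref{alg3} is the iteration of \citet{cover}, or proportional response in a Leontief market. Rates of order $1/T$ for its dual objective are known, with constants that depend on the dimension or on the starting point \citep{cheung,zhao}. A similar telescoping argument appears in \citet{cohen}. The lower bounds use the indistinguishability method of \citet{kmw} and a form of the degree padding of \citet{kapralov}.

\section{Problem Statement}

A network has $m$ links, $n$ users and a routing matrix $C\in\{0,1\}^{m\times n}$. Let $J_k\neq\emptyset$ be the route of user $k$ and $I_j\ne\emptyset$ the set of users of link $j$. We assume that
\[
|J_k|\le L,\qquad |I_j|\le\Delta,
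\]
and that the capacities satisfy $0<b_j\le1$. A \emph{utility} is a concave differentiable function $u$ on $(0,\infty)$ with $u'>0$. Its value at zero is the limit, possibly $-\infty$. The NUM problem is
\[
U^*=\max\Big\{U(x)=\sum_{k=1}^nu_k(x_k):\ Cx\le b,\ x\ge0\Big\},
\]
and $x^*$ denotes a solution. We write $s_k(z)=zu_k'(z)$ for the \emph{payment} of user $k$ at rate $z$. By concavity,
\begin{equation}\label{eq_sub}
s_k(Mz)\le Ms_k(z)\qquad\text{for }M\ge1 .
\end{equation}

For $R\ge1$, a vector $x\ge0$ is an \emph{$R$-solution} if
\[
U(x)\ge U^*\qquad\text{and}\qquad Cx\le Rb .
\]
The \emph{$\alpha$-fair} utilities are given by $u_k'(z)=w_kz^{-\alpha}$ with $w_k>0$. For them, $R$ is the usual approximation ratio: $x/R$ is feasible, and its weighted power mean of order $1-\alpha$ is within a factor $R$ of the best possible.

A \emph{protocol} runs on the bipartite incidence graph of users and links. Each node initially knows its own utility or capacity, its unique identifier and those of its neighbors. In one \emph{round}, users send messages to their links and the links reply. At the end each user outputs its rate. Messages are unrestricted, and parameters such as $L$ and $\Delta$ may be known to all. The protocol must work for every assignment of identifiers. Our algorithms are deterministic and use no identifiers. Our lower bounds allow shared randomness and only require the expected output to be an $R$-solution.

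A \emph{ladder} of length $N$ for $u$ is a sequence $2\ge z_0\ge z_1\ge\dots\ge z_N>0$ such that
\begin{equation}\label{eq_ladder}
N^2z_tu'(z_t)\le z_{t-1}u'(z_0),\qquad t=1,\dots,N .
\end{equation}
Its \emph{span} is $z_0/z_N$. To interpret this, note that a user who faces the price $u'(z_0)$ wants the rate $z_0$. If it currently has the rate $z_t$ and pays $z_tu'(z_t)$, it receives much less than $z_{t-1}$. Thus a long ladder means that repeated bidding approaches the desired rate slowly.

Fix a class $\mathcal U$ of utilities. Its \emph{height} $H(D)$, for $D\ge1$, is the largest length of a ladder of span at most $D$ for some $u\in\mathcal U$. The height does not change when utilities are multiplied by positive weights. From \eqref{eq_ladder} we get $z_{t-1}\ge N^2z_t$, so always
\[
1\le H(D)=O(\log D/\log\log D).
\]
Linear utilities attain this order.

\section{Price Mechanisms for Many Users}

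A vector $c>0$ of \emph{caps} has \emph{width} $W$ if $Cc\le Wb$. It is \emph{$r$-sufficient} if some $r$-solution satisfies $y\le c$. The caps $c_k=\min_{j\in J_k}b_j$ are $1$-sufficient and have width $\Delta$. The first algorithm reduces the width. The second solves the problem in a number of rounds that depends only on the width, $L$ and the accuracy.

\subsection{First algorithm}

In Algorithm~\ref{alg1}, each user replaces its payment by a nonincreasing function, and each link clears its own market. The function $\sigma_k^t(z)/z$ is continuous and decreases strictly from $\infty$ to $0$, so the equations of each link have a unique solution. For caps of width $D$ one can take $x^0=c/D$.

\begin{algorithm}[ht]
\caption{Width reduction}\label{alg1}
\begin{algorithmic}[1]
\Require caps $c$; a vector $x^0$ with $Cx^0\le b$ and $c\le Dx^0$; $N\ge2$; $\delta\in(0,1]$
\For{$t=0,\dots,N-1$}
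\State User $k$ announces $\sigma_k^t(z)=\min\{s_k(\xi):\ x_k^t\le\xi\le\max(z,x_k^t)\}$
\State Link $j$ finds $\lambda_j^t>0$ and $q_{jk}^t>0$, $k\in I_j$, such that
\[
\lambda_j^tq_{jk}^t=\sigma_k^t(q_{jk}^t),\qquad \sum_{k\in I_j}q_{jk}^t=(5t+6)b_j
\]
\State $x_k^{t+1}=\min_{j\in J_k}q_{jk}^t$
\EndFor
\Ensure $c'=2a$, where $a_k=M^N\max_{0\le t\le N}x_k^t$ and $M=15LN^4/\delta$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th_width}
Let all $u_k\in\mathcal U$, let $N>H(D)$, and let $c$ be $r$-sufficient with $r\le2$. After $N$ rounds, Algorithm~\ref{alg1} returns $(r+\delta)$-sufficient caps of width $M^{N+1}$.
\end{thm}

\begin{proof}
We have $Cx^t\le(5t+1)b$ for $0\le t\le N$. Hence
\[
Cc'\le(N+1)(5N+2)M^Nb\le M^{N+1}b.
\]
Let $y\le c$ be an $r$-solution. With $t$ running over $0,\dots,N-1$, put
\[
v^t=2y+x^t,\qquad p_k=\sum_t\sum_{j\in J_k}\lambda_j^t,\qquad \Lambda=\sum_t\langle\lambda^t,b\rangle .
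\]

1) \emph{The prices are bounded by payments.} Since $Cv^t\le(5t+5)b$,
\[
\lambda_j^tb_j\le\sum_{k\in I_j}\lambda_j^t(q_{jk}^t-v_k^t)
\le\sum_{k\in I_j:\ q_{jk}^t>v_k^t}\sigma_k^t(q_{jk}^t)\le\sum_{k\in I_j}s_k(v_k^t).
\]
The last step uses $x_k^t\le v_k^t<q_{jk}^t$ and the definition of $\sigma_k^t$. Summing gives $\Lambda\le L\sum_t\sum_ks_k(v_k^t)$.

2) \emph{Extra capacity gives a gain proportional to $\Lambda$.} Let $h=\delta/(5N^2)$ and $\hat y=y+h\sum_tv^t$. Then $C\hat y\le(r+\delta)b\le3b$. The vector $\hat y$ is the mean of the vectors $y+Nhv^t$, and $y+Nhv^t\le v^t$. By concavity,
\begin{equation}\label{eq_gain}
U(\hat y)\ge U(y)+h\sum_t\sum_kv_k^tu_k'(v_k^t)\ge U^*+\frac{h\Lambda}{L}.
\end{equation}

3) \emph{If $y_k>a_k$, then $u_k'(a_k)\le N^2p_k/M$.} Suppose not. For $t<N$, let $\xi_t$ attain the minimum that defines $\sigma_k^t(x_k^{t+1})$, and let $\xi_N=\max_{0\le t\le N}x_k^t$. Then $x_k^t\le\xi_t\le\xi_N$ for all $t\le N$. Since $x_k^{t+1}=q_{jk}^t$ for some $j\in J_k$,
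\[
s_k(\xi_t)=\lambda_j^tx_k^{t+1}\le p_k\xi_{t+1}.
\]
Put $\zeta_t=M^t\xi_t$, so that $\zeta_t\le\zeta_N=a_k$. By \eqref{eq_sub},
\[
N^2s_k(\zeta_t)\le\frac{N^2p_k}{M}\,\zeta_{t+1}\le u_k'(\zeta_N)\,\zeta_{t+1}.
\]
As $u_k'(\zeta_t)\ge u_k'(\zeta_N)$, this also gives $\zeta_t\le\zeta_{t+1}$. Finally, $\zeta_N<y_k\le2$ and $y_k\le c_k\le Dx_k^0\le D\zeta_0$. So $\zeta_N,\dots,\zeta_0$ is a ladder of length $N$ and span at most $D$, which contradicts $N>H(D)$.

4) \emph{The gain pays for the new caps.} Let $y'=\min(\hat y,c')$, coordinatewise. If $y_k\le a_k$, then $\hat y_k\le(1+3Nh)a_k\le c_k'$, and $y_k'=\hat y_k$. For every other user, $u_k(\hat y_k)-u_k(y_k')\le u_k'(a_k)\hat y_k$. By step 3,
\[
U(\hat y)-U(y')\le\frac{N^2}{M}\sum_kp_k\hat y_k
=\frac{N^2}{M}\sum_t\langle\lambda^t,C\hat y\rangle\le\frac{3N^2\Lambda}{M}=\frac{h\Lambda}{L}.
\]
Together with \eqref{eq_gain}, this shows that $y'\le c'$ is an $(r+\delta)$-solution.
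\end{proof}

\subsection{Second algorithm}

Let $c$ be $r$-sufficient caps of width $W$, where $r\le2$ and $W\ge3$, and let $\delta\in(0,1]$. We reserve the rate $e_k=\delta c_k/W$ for user $k$ and put $f_k(z)=u_k(z+e_k)$. Let $q_k(p)$ be the smallest maximizer of $f_k(z)-pz$ over $[0,c_k]$. This demand function is nonincreasing and right-continuous, and it vanishes for large $p$. In Algorithm~\ref{alg2}, the step of each link is proportional to the price it would charge if it were the only link.

\begin{algorithm}[ht]
\caption{Price adjustment with local steps}\label{alg2}
\begin{algorithmic}[1]
\Require $c,r,W,\delta$; $h=2\delta^2/(LW^3)$; $K=\lceil LW^3/\delta^3\rceil$; $\lambda^0=0$
\State Link $j$ finds $\mu_j=\min\{p\ge0:\ \sum_{k\in I_j}q_k(p)\le(r+\delta)b_j\}$
\For{$t=0,\dots,K-1$}
\State $x_k^t=q_k\big(\sum_{j\in J_k}\lambda_j^t\big)$
\State $g_j^t=(Cx^t)_j/b_j-r-\delta$, \quad $\lambda_j^{t+1}=[\lambda_j^t+h\mu_jg_j^t]_+$
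\EndFor
\Ensure $\hat x=e+\frac1K\sum_{t<K}x^t$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th_price}
For arbitrary utilities, Algorithm~\ref{alg2} returns an $(r+3\delta)$-solution after $K+1$ rounds.
\end{thm}

\begin{proof}
Note that $|g_j^t|\le W$ and $hW\le1$. Let $y\le c$ be an $r$-solution, and let $F(x)=\sum_kf_k(x_k)$.

1) If $\lambda_j^t\ge\mu_j$, then $g_j^t\le0$. Hence $\lambda_j^t\le2\mu_j$ for all $t$. If $\mu_j=0$, every $g_j^t$ is nonpositive. Otherwise $h\mu_j\sum_tg_j^t\le\lambda_j^K\le2\mu_j$. In both cases the mean of $g_j^t$ is at most $2/(hK)\le\delta$. Since $Ce\le\delta b$, we get $C\hat x\le(r+3\delta)b$.

2) The definition of $x^t$ gives
\[
F(x^t)\ge F(y)+\langle\lambda^t,Cx^t-Cy\rangle\ge F(y)+\sum_jb_j\lambda_j^tg_j^t .
\]
Summing the inequalities $(\lambda_j^{t+1})^2\le(\lambda_j^t)^2+2h\mu_j\lambda_j^tg_j^t+h^2\mu_j^2W^2$ gives $\sum_t\lambda_j^tg_j^t\ge-Kh\mu_jW^2/2$. This also holds when $\mu_j=0$. By concavity,
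\begin{equation}\label{eq_regret}
U(\hat x)\ge F(y)-\frac{hW^2}{2}\langle\mu,b\rangle=F(y)-\frac{\delta^2}{LW}\langle\mu,b\rangle .
\end{equation}

3) Let $0<p<\mu_j$ and $S=\{k\in I_j:\ q_k(p)>y_k\}$. Then
\[
\sum_{k\in S}c_k\ge\sum_{k\in I_j}(q_k(p)-y_k)\ge\delta b_j.
\]
For $k\in S$ we have $u_k'(y_k+e_k)\ge p$, so $f_k(y_k)-u_k(y_k)\ge e_kp$. For the other users this difference is nonnegative. Letting $p\to\mu_j$, we obtain
\[
\sum_{k\in I_j}\big(f_k(y_k)-u_k(y_k)\big)\ge\frac{\delta^2\mu_jb_j}{W}.
\]
Summing over $j$ gives $F(y)\ge U(y)+\delta^2\langle\mu,b\rangle/(LW)$. Now \eqref{eq_regret} yields $U(\hat x)\ge U^*$.
\end{proof}

\begin{cor}\label{cor_upper}
Fix $\mathcal U$, $L$ and $\varepsilon\in(0,1]$, and let all $u_k\in\mathcal U$.

(a) If $H(D)<N$ for all $D$, a $(1+\varepsilon)$-solution can be found in $(LN/\varepsilon)^{O(N)}$ rounds, with no knowledge of $n$, $m$ or $\Delta$.

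(b) If $H(D)=o(\log D/\log\log D)$, a $(1+\varepsilon)$-solution can be found in $(1+o(1))H(\Delta)+O(1)$ rounds as $\Delta\to\infty$.
\end{cor}

\begin{proof}
One round gives $c_k=\min_{j\in J_k}b_j$ and $x_k^0=\min_{j\in J_k}b_j/|I_j|$. They are a valid input of Algorithm~\ref{alg1} with $D=\Delta$ and $r=1$. For (a), run each of the two algorithms once with $\delta=\varepsilon/4$.

For (b), run Algorithm~\ref{alg1} repeatedly, each time on the caps returned by the previous run, with
\[
D_1=\Delta,\quad N_i=H(D_i)+1,\quad \delta_i=\frac{\varepsilon}{4N_i},\quad
D_{i+1}=\Big(\frac{60LN_i^5}{\varepsilon}\Big)^{N_i+1}.
\]
Since $\log D_{i+1}/\log\log D_{i+1}=O(N_i)$, we have $N_{i+1}=\phi(N_i)$ for a function $\phi(N)=o(N)$ that does not depend on $\Delta$. Choose $N_*$ such that $\phi(N)\le N/2$ for $N>N_*$, and stop after the first run with $N_i\le N_*$.

The numbers $N_i\ge2$ at least halve from run to run. So $\sum_i\delta_i\le\varepsilon/4$, and the runs take at most $N_1+2\phi(N_1)$ rounds. The final width is bounded independently of $\Delta$. Algorithm~\ref{alg2} with $\delta=\varepsilon/4$ then finishes in $O(1)$ rounds.
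\end{proof}

\subsection{Modification for the $\alpha$-fair utility functions}

For $u_k'(z)=w_kz^{-\alpha}$ with $\alpha\ge1$, the caps can be omitted. Algorithm~\ref{alg3} sends one number per message, and it needs neither $L$ nor a target accuracy.

\begin{algorithm}[ht]
\caption{Multiplicative price adjustment for $\alpha\ge1$}\label{alg3}
\begin{algorithmic}[1]
\State $\lambda_j^0=\big(b_j^{-1}\sum_{k\in I_j}w_k^{1/\alpha}\big)^\alpha$
\For{$t=0,\dots,T-1$}
\State $p_k^t=\sum_{j\in J_k}\lambda_j^t$, \quad $x_k^t=(w_k/p_k^t)^{1/\alpha}$
\State $\lambda_j^{t+1}=\lambda_j^t\big((Cx^t)_j/b_j\big)^\alpha$
\EndFor
\Ensure $\hat x_k=\big(\prod_{t<T}x_k^t\big)^{1/T}$
\end{algorithmic}
\end{algorithm}

The output uses only $\lambda^0,\dots,\lambda^{T-1}$, so it is available after $T$ rounds.

\begin{thm}\label{th_fair}
For all weights and capacities and every $T\ge1$,
\[
C\hat x\le b\qquad\text{and}\qquad U\big(L^{1/(\alpha T)}\hat x\big)\ge U^* .
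\]
In particular, $U^*-U(\hat x)\le\frac{\log L}{T}\sum_kw_k$ for $u_k=w_k\log x_k$.
\end{thm}

\begin{proof}
1) For $k\in I_j$ we have $p_k^t\ge\lambda_j^t$, and therefore $\lambda_j^{t+1}\le\lambda_j^0$. By H\"older's inequality,
\[
\frac{(C\hat x)_j}{b_j}\le\prod_{t<T}\Big(\frac{(Cx^t)_j}{b_j}\Big)^{1/T}
=\Big(\frac{\lambda_j^T}{\lambda_j^0}\Big)^{1/(\alpha T)}\le1 .
\]

2) Put $s_k^*=w_k(x_k^*)^{1-\alpha}$ and $S=\sum_ks_k^*$. For any $\theta_{jk}\ge0$, H\"older's inequality and $(Cx^*)_j\le b_j$ give
\[
b_j\Big(b_j^{-1}\sum_{k\in I_j}(\theta_{jk}w_k)^{1/\alpha}\Big)^\alpha\le\sum_{k\in I_j}\theta_{jk}s_k^* .
\]
Sum over $j$. The choice $\theta_{jk}=1$ gives $\langle\lambda^0,b\rangle\le LS$. The choice $\theta_{jk}=\lambda_j^t/p_k^t$ gives $\langle\lambda^{t+1},b\rangle\le S$.

3) We have $\sum_ks_k^*(x_k^*/x_k^t)^\alpha=\sum_kp_k^tx_k^*\le\langle\lambda^t,b\rangle$. H\"older's inequality over $t$ now gives $\sum_ks_k^*(x_k^*/\hat x_k)^\alpha\le L^{1/T}S$. Let $x=L^{1/(\alpha T)}\hat x$ and $r_k=x_k^*/x_k$. Then
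\[
U^*-U(x)=\sum_ks_k^*\int_1^{r_k}\xi^{\alpha-2}d\xi
\le\sum_ks_k^*\int_1^{r_k}\xi^{\alpha-1}d\xi
=\frac1\alpha\sum_ks_k^*(r_k^\alpha-1)\le0 .\qedhere
\]
\end{proof}

\section{Lower Bounds}

In this section all users of a network have the same utility and all links have the same capacity.

\subsection{Indistinguishable users}

We define \emph{types} on the incidence graph by color refinement. The type $\tau_0(v)$ is the same for all nodes, and $\tau_{r+1}(v)$ is the multiset of the types $\tau_r$ of the neighbors of $v$. By induction, $\tau_{r+1}$ determines $\tau_r$. Types are preserved by automorphisms and by covering maps. The next lemma is a standard argument, cf.\ \citet{kmw}.

\begin{lem}\label{lem_lift}
Let $T\ge1$, and let $G$ be a network whose incidence graph has degrees at most $D$, where $D\ge3$. There is a network $G'$ with the same utility, capacity, $L$ and $\Delta$, and with at most $D^{O(T)}$ times as many users, that has the following property. If a $T$-round protocol finds an $R$-solution on $G'$, then $G$ has an $R$-solution in which $x_k$ depends only on $\tau_{2T+1}(k)$.
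\end{lem}

\begin{proof}
1) For $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with $D^{O(g)}$ vertices \citep{erdos}. Let $P$ be its bipartite double cover for $g=4T+4$. By K\H{o}nig's theorem, the edges of $G$ and those of $P$ can each be split into matchings numbered $1,\dots,D$.

The nodes of $G'$ are the pairs $(v,a)\in V(G)\times V(P)$. Join $(v,a)$ to $(w,a')$ if $vw$ and $aa'$ are edges with the same number. Then $G'$ is a $|V(P)|$-fold cover of $G$. A cycle of $G'$ projects to a closed non-backtracking walk in $P$, so $G'$ has girth at least $g$.

2) The balls of radius $r=2T+1$ in $G'$ are trees. For two users with the same $\tau_r$ we match these trees from the roots outward. Suppose that two matched nodes at depth $i<r$ have the same $\tau_{r-i}$. Their multisets of neighboring types $\tau_{r-i-1}$ agree, and so do these types of their parents, if any. Hence their children can be matched with equal $\tau_{r-i-1}$.

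3) Assign the identifiers uniformly at random. The output of a user depends only on its labeled ball of radius $r$ and on the random bits. So its expected rate depends only on $\tau_r$, and the expected output is the lift of a vector $x$ on $G$. Lifting an optimal solution shows that $U^*(G')\ge|V(P)|\,U^*(G)$. Therefore $x$ is an $R$-solution on $G$.
\end{proof}

\subsection{Routes with two links}

\begin{thm}\label{th_lower}
Let $u$ have a ladder of length $N$ and span at most $\Delta$, and let $1\le R<N/52$. There is a network with utility $u$, routes of two links, at most $\Delta$ users per link and $n\le\Delta^{O(N)}$, on which no protocol finds an $R$-solution in $N-1$ rounds.
\end{thm}

\begin{proof}
Let all capacities equal $\beta=z_0/2$, and put $d_t=\lfloor\beta/(2Nz_t)\rfloor$ for $1\le t\le N$. Since $z_{t-1}\ge N^2z_t$ and $N>52$,
\begin{equation}\label{eq_deg}
d_t\ge\frac{\beta}{4Nz_t},\qquad d_1\ge\frac N8,\qquad d_N\le\Delta,\qquad
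\frac{d_{t-1}}{d_t}\le\frac{2z_t}{z_{t-1}}\le\frac2{N^2}\quad(t\ge2).
\end{equation}

1) \emph{Construction.} We draw links as vertices and users as edges. The graph $G_1$ consists of $d_1$ isolated edges, which have level $0$, and a star with $d_1$ edges, which have level $1$.

For $t=2,\dots,N$, form $G_t$ from $d_t$ disjoint copies of $G_{t-1}$. For each vertex $v$ of $G_{t-1}$, add $d_{t-1}-\deg v$ new vertices, called the hubs of $v$, and join each of them to all $d_t$ copies of $v$. The new edges have level $t$, and copied edges keep their level. In $G_t$ the copied vertices have degree $d_{t-1}$ and the new hubs have degree $d_t$.

The number of vertices per edge of level $0$ is at most $4$ in $G_1$. Step $t$ multiplies it by at most $1+d_{t-1}/d_t$, so it stays below $4e^{2/N}<5$. Hence, per edge of level $0$, the graph $G_N$ has one edge of level $1$ and at most $5d_{t-1}$ edges of level $t\ge2$. Its size is $\Delta^{O(N)}$.

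2) \emph{Each step hides the difference for one more round.} For a vertex $v$ write $\chi_r(v)=\tau_{2r}(v)$. Knowing $\chi_{r+1}(v)$ is equivalent to knowing $\chi_r(v)$ and the multiset of $\chi_r$ over the adjacent vertices. We claim that if $\chi_r(v)=\chi_r(w)$ in $G_{t-1}$, then all copies of $v$ and $w$ have the same $\chi_{r+1}$ in $G_t$.

For $r=0$ this holds because the copies have equal degrees. For $r\ge1$, the vertices $v$ and $w$ have the same $\chi_{r-1}$, and their neighbors can be matched with equal $\chi_{r-1}$. By induction, the copies of $v$ and $w$ have the same $\chi_r$ in $G_t$, and so do the copies of matched neighbors. The vertices $v$ and $w$ have equally many hubs. These hubs have the same $\chi_r$, because each has $d_t$ neighbors, all with the same $\chi_r$. This proves the claim.

Thus all copies in $G_N$ of the vertices of $G_1$ have the same $\chi_{N-1}$. So all users of levels $0$ and $1$ have the same $\tau_{2N-1}$.

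3) \emph{Bounds on the rates.} Apply Lemma~\ref{lem_lift} to $G_N$ with $T=N-1$. Suppose that a protocol succeeds on the resulting network, and let $x$ be the corresponding $R$-solution on $G_N$.

The edges of the star are equivalent under automorphisms of $G_1$. The $d_t$ edges at a new hub are equivalent under permutations of the copies in $G_t$. Automorphisms extend to all later graphs. Therefore $x_k\le R\beta/d_t$ at level $t\ge1$. By step 2, $x_k\le R\beta/d_1<\beta/2$ at level $0$.

4) \emph{A better feasible allocation.} Let $y_k=\beta/2$ at level $0$ and $y_k=z_t$ at level $t\ge1$. A link carries at most one user of level $0$ and at most $d_t$ users of level $t$. Its load is at most $\beta/2+\sum_td_tz_t\le\beta$.

Put $A=\beta u'(z_0)$. In passing from $x$ to $y$, each user of level $0$ gains at least $A(1/2-8R/N)$. Each user of level $t\ge1$ loses at most $u'(z_t)R\beta/d_t$. By \eqref{eq_ladder} and \eqref{eq_deg}, the losses per user of level $0$ are at most
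\[
4NRz_1u'(z_1)\le\frac{8RA}{N}\ \ \text{at level }1,\qquad
\frac{10R\beta z_tu'(z_t)}{z_{t-1}}\le\frac{10RA}{N^2}\ \ \text{at level }t\ge2 .
\]
The net gain per user of level $0$ is at least $A(1/2-26R/N)>0$. Hence $U(x)<U(y)\le U^*$, a contradiction.
\end{proof}

\subsection{Long routes}

\begin{thm}\label{th_long}
Let $\alpha,T,R\ge1$ and $u'(z)=z^{-\alpha}$. Suppose that a $T$-round protocol finds an $R$-solution on all networks with utility $u$, unit capacities and routes of at most $L$ links. Then
\[
L^{1/T}\le2+4^{\alpha+1}(T+1)R^\alpha\log(2R).
\]
In particular, $R\ge L^{1/(\alpha T)-o(1)}$ for fixed $\alpha,T$ as $L\to\infty$, and a constant $R$ requires $T=\Omega(\log L/\log\log L)$.
\end{thm}

\begin{proof}
Suppose that the inequality fails. Then
\begin{equation}\label{eq_d}
d:=\lfloor L^{1/T}\rfloor-1>4^{\alpha+1}(T+1)R^\alpha\log(2R).
\end{equation}
Put $B=\lfloor d/(4R)\rfloor\ge d/(8R)$ and $\ell=1+d+\dots+d^T\le L$.

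1) \emph{Construction.} There are $d$ groups of users, indexed modulo $d$. Each group has $B$ users of level $0$ and one user of each level $1,\dots,T+1$. For every group $g$ and every $t=2,\dots,T+2$, create $d^{t-2}$ links of class $t$. Each of them carries the $B+t-2$ users of group $g$ of level at most $t-2$. If $t\le T+1$, it also carries the users of level $t$ in the groups $g+1,\dots,g+e_t$, where $e_t=d-B-t+2$. Here $0\le e_t<d$, and such a link has exactly $d$ users.

A user of level $0$ lies on $\ell$ links. A user of level $i\ge1$ lies on $d^{t-2}$ links of each class $t\ge i+2$, on fewer than $d^{i-1}$ links of class $i$, and on no others. So it lies on fewer than $\ell$ links. Add \emph{pure} links of level $i$, each carrying all $d$ users of that level, until these routes also have length $\ell$. Every level $i\ge1$ receives at least one pure link. By symmetry, users of one level have equal types, and so do links of one class.

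2) \emph{Types.} We show that for $0\le r\le T$, all users of level at most $T+1-r$ have the same $\tau_{2r+1}$. For $r=0$ this holds because all routes have length $\ell$.

Assume it for some $r<T$ and put $i=T+1-r$. A link of class at most $i$, or a pure link of level at most $i$, has exactly $d$ users, all of level at most $i$. So all these links have the same $\tau_{2r+2}$. A user of level at most $i-1$ lies on exactly $d^{t-2}$ links of each class $t>i$, and the rest of its $\ell$ links are of the kind just described. Hence all such users have the same $\tau_{2r+3}$.

3) \emph{Comparison.} Let $x$ be the $R$-solution given by Lemma~\ref{lem_lift}. The pure links force $x_k\le R/d$ at all levels $i\ge1$. By step 2, the same bound holds at level $0$. The allocation with $y_k=1/(2B)\ge2R/d$ at level $0$ and $y_k=1/(2d)$ elsewhere is feasible. Moreover,
\begin{align*}
\frac{U(y)-U(x)}{d}&\ge B\int_{R/d}^{2R/d}\xi^{-\alpha}d\xi-(T+1)\int_{1/(2d)}^{R/d}\xi^{-\alpha}d\xi\\
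&\ge\frac{d}{8R}\,2^{-\alpha}\Big(\frac dR\Big)^{\alpha-1}-(T+1)(2d)^{\alpha-1}\log(2R).
\end{align*}
The last expression is positive by \eqref{eq_d}, which contradicts $U(x)\ge U^*$.
\end{proof}

\section{Characterization and Examples}

Fix a class $\mathcal U$, an integer $L\ge2$ and a number $R>1$. Let $T(\Delta)$ be the least number of rounds in which an $R$-solution can be found on all networks with utilities from $\mathcal U$ and parameters $L,\Delta$. We call $\mathcal U$ \emph{dimension-free} if $T(\Delta)$ is bounded.

\begin{thm}\label{th_main}
The class $\mathcal U$ is dimension-free if and only if its height $H$ is bounded. In particular, this property does not depend on $L$ or $R$. If $H$ is unbounded, then $T(\Delta)\ge H(\Delta)$ for all large $\Delta$. If, in addition, $H(D)=o(\log D/\log\log D)$, then
\[
T(\Delta)=(1+o(1))\,H(\Delta).
\]
\end{thm}

\begin{proof}
Theorem~\ref{th_lower} gives $T(\Delta)\ge H(\Delta)$ whenever $H(\Delta)>52R$. The upper bounds are Corollary~\ref{cor_upper} with $\varepsilon=\min(1,R-1)$.
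\end{proof}

\begin{cor}\label{cor_sing}
Let $s(z)=zu'(z)$ be monotone near zero. The class $\{wu:\ w>0\}$ is dimension-free if and only if $\lim_{z\to0}s(z)>0$. Without any monotonicity assumption, a class that contains a utility with $u(0)>-\infty$ is not dimension-free.
\end{cor}

\begin{proof}
If the limit is positive or infinite, then
\[
\kappa=\sup\{s(z')/s(z):\ 0<z\le z'\le2\}
\]
is finite. The case $t=1$ of \eqref{eq_ladder} gives $N^2\le\kappa$. If $s(z)\to0$, then for any $N$ we can start from $z_0=1$ and choose $z_1,\dots,z_N$ one after another so that \eqref{eq_ladder} holds. Finally, if $u(0)$ is finite, then $s(z)\le u(z)-u(0)\to0$.
\end{proof}

The same argument applies, with $\kappa=1$, to the class of all utilities with nonincreasing payments. Thus users with different values $\alpha_k\ge1$ can be mixed in one dimension-free protocol.

\begin{cor}\label{cor_loglog}
Fix $0<\alpha<1$, $L\ge2$ and $R>1$. For $\alpha$-fair networks with at most $n$ users, the optimal number of rounds for an $R$-solution is
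\[
(1+o(1))\frac{\log\log n}{\log\frac1{1-\alpha}} .
\]
The upper bound allows arbitrary weights and capacities. The lower bound holds for equal weights and equal capacities.
\end{cor}

\begin{proof}
Put $\rho=1-\alpha$ and $\eta_t=\log(z_0/z_t)$. Then \eqref{eq_ladder} reads $\rho\eta_t\ge\eta_{t-1}+2\log N$. The smallest possible $\eta_N$ is $2\log N\sum_{t=1}^N\rho^{-t}$, so $H(D)\sim\log\log D/\log(1/\rho)$.

The upper bound follows from Corollary~\ref{cor_upper} with $\Delta=n$. The network of Theorem~\ref{th_lower} has $\Delta^{O(\log\log\Delta)}$ users. This is at most $n$ for a suitable $\Delta$ with $\log\log\Delta\sim\log\log n$.
\end{proof}

If $z^\alpha u'(z)$ is nonincreasing for some $\alpha\in(0,1)$, every ladder for $u$ is a ladder for $z^{1-\alpha}$. So the growth condition in Theorem~\ref{th_main} holds for all such utilities.

Much slower growth is also possible. Let $u(z)=-\log\log(8/z)$ on $(0,2]$, continued linearly. Then \eqref{eq_ladder} reads
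\[
\eta_t\ge(N^2e^{\eta_{t-1}}-1)\log(8/z_0).
\]
For $N\ge2$ this forces $\eta_t\ge e^{\eta_{t-1}}$. With $z_0=2$ and equality, the numbers $\gamma_t=\eta_t+\log(4N^2)$ satisfy $\gamma_t\le e^{\gamma_{t-1}}$. Hence $H(D)\sim\log^*D$, the iterated logarithm. Table~\ref{tab1} collects the examples.

\begin{table}[ht]
\centering
\caption{Optimal number of rounds for fixed $L\ge2$ and $R>1$}\label{tab1}
\begin{tabular}{|l|l|}
\hline
Utility & $T(\Delta)$\\ \hline
$\alpha$-fair, $\alpha\ge1$ & at most $\lceil\log L/(\alpha\log R)\rceil$\\ \hline
$-\log\log(8/z)$ & $(1+o(1))\log^*\Delta$\\ \hline
$\alpha$-fair, $0<\alpha<1$ & $(1+o(1))\log\log\Delta/\log\frac1{1-\alpha}$\\ \hline
linear & $\Omega(\log\Delta/\log\log\Delta)$, due to \citet{kmw}\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

Whether decentralized rate control can be dimension-free is decided by the behavior of a single user at a fixed price. For the usual utilities, the payment must stay away from zero as the rate vanishes. In the $\alpha$-fair family the threshold is exactly proportional fairness, and from this threshold on the route length is the only network parameter needed to bound the number of rounds.

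Some questions remain. For nearly linear utilities, where $H(D)$ is not $o(\log D/\log\log D)$, we proved that no dimension-free protocol exists but did not prove a matching upper bound. For $\alpha\ge1$ and constant $R$, the bounds in $L$ differ by a factor $\log\log L$. We did not optimize the dependence on $\varepsilon$. Finally, for general utilities Algorithms~\ref{alg1} and~\ref{alg2} send whole payment or demand curves, although for $\alpha$-fair utilities each curve is described by at most two numbers.

\end{document}
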